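# The Regret of Hit-and-Run

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the regret of exponential weights on a convex body when the time-varying Gibbs distribution is followed by a given number of Hit-and-Run steps per round. In fixed dimension our upper and lower bounds match up to constants on every body. One step per round gives regret $\Theta(\sqrt{T\log T})$ on strongly convex bodies, even when the spectral gap tends to zero, and $\tilde\Theta(T^{3/4})$ on every polytope of dimension at least three. For $\ell_p$ balls in these dimensions, $1<p<\infty$, the square-root rate holds exactly when $p\le 8/3$.

## 1 Introduction

Our subject lies between *regret minimization by sampling* and *the geometry of Hit-and-Run*.

In online linear optimization, the exponential weights forecaster plays a point drawn from a Gibbs distribution that changes slightly on each round. Narayanan and Rakhlin [11, 12] showed that a fresh sample is unnecessary: one step of the Dikin Walk from the previous point preserves the square-root growth of regret. Their walk uses a self-concordant barrier, which keeps its conductance bounded below however concentrated the distribution becomes.

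Hit-and-Run [18] needs no barrier. It draws a random line through the current point and resamples along it, and for an exponential density this requires only the endpoints of a chord. It mixes in polynomial time [9] and is the sampler behind simulated annealing for convex optimization [7, 1]. However, its conductance bounds deteriorate as the distribution concentrates. For this reason it was suggested in [11] that Hit-and-Run would need a number of steps per round that grows with the horizon $T$.

We ask what regret Hit-and-Run actually incurs. The answer depends on the boundary of the body. On polytopes the suggestion of [11] is correct in a strong form: in dimension at least four, order $T\log T$ steps *per round* are necessary and sufficient to match exact sampling. On strongly convex bodies one step is enough. Both facts follow from a formula valid for every convex body. The quantity in this formula, which we call friction, is the relaxation time multiplied by the variance of the slowest linear function. A slow walk costs little if the distribution it is chasing is narrow.

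**Prior work:** The analysis in [11, 12] charges each round with the learning rate divided by the spectral gap. On the Euclidean ball this accounting cannot give Hit-and-Run a bound below $T^{3/5}$, even with the exact gap. We know of no earlier square-root bound for one-step Hit-and-Run, and of no regret lower bound separating it from exact sampling. Recent mixing results [3, 19, 8] concern a fixed target and improve the dependence on dimension. From Kook and Vempala [8] we take the idea of bounding the Dirichlet form by solving a divergence equation. The matrix $S$ in the proof of Theorem 6 is the one by which Bou-Rabee, Eberle and Oberdörster [2] characterized Hit-and-Run on Gaussians; they also found the special behavior in dimensions two and three. In physics, Sivak and Crooks [17] express dissipated work through a friction tensor, in a linear response approximation. We borrow their term, and our lower bound is a speed limit in the spirit of [16]. Other methods achieve square-root regret from a membership oracle [10], so our lower bounds concern the walk and not the oracle.

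## 2 Main Results

Let $n\ge2$, and let $\mathcal K\subset\mathbb R^n$ be a convex body with $B(0,r)\subset\mathcal K\subset B(0,1)$. We identify a vector $u$ with the function $x\mapsto\langle u,x\rangle$ and write $\mu(g)=\int g\,d\mu$. Nature is oblivious and fixes linear costs $\ell_1,\dots,\ell_T$ with $|\ell_t|\le1$. For $\theta\in\mathbb R^n$, let $x_\theta$ minimize $\theta$ over $\mathcal K$, and define on $\mathcal K$

$$s_\theta(x)=\langle\theta,x-x_\theta\rangle,\qquad d\mu_\theta\propto e^{-s_\theta(x)}dx .$$

Given a learning rate $\eta>0$, put $\theta_t=\eta(\ell_1+\dots+\ell_t)$ and $\mu_t=\mu_{\theta_t}$. Thus $\mu_0$ is uniform.

> **Algorithm 1** Hit-and-Run with $k$ steps per round
>
> Draw $X_1\sim\mu_0$. On round $t$, play $X_t$ and observe $\ell_t$. Obtain $X_{t+1}$ from $X_t$ by repeating the following $k$ times:
>
> 1. Draw a uniformly random line through the current point.
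> 2. Move to a sample from $\mu_t$ conditioned on that line.

Let $\sigma_{t-1}$ be the law of $X_t$. The expected regret, and its worst case under the best learning rate, are

$$R=\mathbb E\sum_{t=1}^T\ell_t(X_t)-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x),\qquad \mathcal R_T(k)=\inf_{\eta>0}\ \sup_{\ell_1,\dots,\ell_T}R .$$

Regret has two sources: the spread $W$ of the final Gibbs distribution, and the *lag* $\Lambda$ of the walk. They are defined by

$$W=-\eta^{-1}\log\mu_0(e^{-s_{\theta_T}}),\qquad \Lambda=\sum_{t=1}^T\big(\mathbb E\ell_t(X_t)-\mu_t(\ell_t)\big).$$

Write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence.

**Lemma 1.** *Let $\Sigma_t=D(\sigma_{t-1}\|\mu_t)-D(\sigma_t\|\mu_t)$. Then $\Sigma_t\ge0$ and*

$$R=W+\eta^{-1}D(\sigma_T\|\mu_T)+\eta^{-1}\sum_{t=1}^T\Sigma_t. \tag{1}$$

*Moreover,*

$$W+\Lambda-\eta T/2\le R\le W+\Lambda,\qquad 0\le W\le\eta^{-1}\big(1+n\log(1+2\eta T)\big). \tag{2}$$

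Equality (1) is the counterpart of Lemma 1 of [11] for an imperfect sampler. In thermodynamics it is the balance between work and entropy production [5].

We now describe the geometry that controls the lag. Let $\mathcal K_\theta(j)=\{x\in\mathcal K:s_\theta(x)\le j\}$, and call $\mathcal K_\theta=\mathcal K_\theta(1)$ the *cap* at $\theta$. Let $a_i=a_i(\theta)$ be the largest radius of an $(n-i+1)$-dimensional Euclidean ball inside the cap. Then $a_1\le\dots\le a_n\le1$, where $a_1$ is the inradius and $2a_n$ is the diameter. If $n=2$, set $a_3=a_2$. Define the *relaxation time*, the *friction* and the maximal friction by

$$\tau(\theta)=\frac{a_n^2}{a_1a_2\log(ea_3/a_2)},\qquad f(\theta)=a_n^2\,\tau(\theta),\qquad F(M)=\sup_{|\theta|\le M}f(\theta).$$

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive, depend only on $n$ and $r$, and may change between occurrences.

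**Theorem 2.** *For every such $\mathcal K$, every $k\ge1$ and every $T\ge C$,*

$$\mathcal R_T(k)\ \asymp\ \Psi:=\inf_{M\ge1}\left\{\frac{T\log T}{M}+M\left(1+\frac{F(M)}{k}\right)\right\}. \tag{3}$$

*Proof.* The upper bound is Theorem 9 and the lower bound is Theorem 11. $\square$

Here $M$ plays the role of $\eta T$. As $k\to\infty$, (3) tends to order $\sqrt{T\log T}$, the rate of exact sampling. Appendix A evaluates the formula in the following cases.

**Corollary 3.** *Fix $\mathcal K$ and let $T\to\infty$, with constants allowed to depend on $\mathcal K$. Then $\mathcal R_T(k)=O(\sqrt{T\log T})$ if and only if $k=\Omega\big(F(\sqrt{T\log T})\big)$. With one step per round, the regret is as follows.*

| Body | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| strongly convex | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ |
| $\ell_p$ ball, $1<p\le p_n$ | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ |
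| $\ell_p$ ball, $p_n<p<\infty$ | $\tilde\Theta\big(T^{\frac{2p-3}{3p-3}}\big)$ | $\tilde\Theta\big(T^{\frac{5p-8}{7p-8}}\big)$ | $\tilde\Theta\big(T^{\frac{5p-8}{7p-8}}\big)$ |
| any polytope | $\Theta\big((T\log T)^{2/3}\big)$ | $\Theta\big(T^{3/4}\sqrt{\log T}\big)$ | $\Theta\big((T\log T)^{3/4}\big)$ |

*Here $p_2=3$, $p_n=8/3$ for $n\ge3$, and $\tilde\Theta$ hides logarithmic factors. The last row is an upper bound for every convex body.*

We call $\mathcal K$ *$\rho$-strongly convex*, for $\rho\ge1$, if $|x-x_\theta|^2\le2\rho\,s_\theta(x)/|\theta|$ for all $x\in\mathcal K$ and $\theta\ne0$. This says that every supporting halfspace can be replaced by a tangent ball of radius $\rho$. For such bodies the dependence on dimension is polynomial (Appendix B).

**Theorem 4.** *If $\mathcal K$ is $\rho$-strongly convex, then $\mathcal R_T(1)\le C_0\,n^{5/2}(\rho/r)\sqrt T\log T$ for all $T\ge2$, where $C_0$ is an absolute constant.*

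As in [11], costs are linear, Nature is oblivious and the learning rate is constant. We also take the prior and the directions to be uniform. We make no claim about walks that adapt their directions to the distribution, and the power of $n$ in Theorem 4 is not claimed to be optimal.

## 3 Hit-and-Run on a time-varying Gibbs distribution

**Sketch of the Analysis.** Both halves of Theorem 2 come from one inequality, Lemma 8. It says that the total Dirichlet energy of the law of the walk is at most about $4\eta\Lambda$. A weighted Poincaré inequality (Theorem 6) bounds the lag by the square root of this energy, which gives the upper bound. For the lower bound, Nature moves to a cap of high friction and oscillates along its longest direction. The mean of the walk either follows the oscillation or stays behind, and both cost energy. Section 3.1 states the facts about a fixed distribution, whose proofs are in Section 4. Sections 3.2 and 3.3 prove the two bounds.

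### 3.1 Bounding Relaxation Time

Let $\Pi_v$ be conditional expectation under $\mu_\theta$ given the line with direction $v$ through the point. One step of Hit-and-Run is the operator $P_\theta=\mathbb E_v\Pi_v$ on $L^2(\mu_\theta)$. As an average of orthogonal projections, it is self-adjoint with spectrum in $[0,1]$ (see [15]). The Dirichlet forms of one step and of $k$ steps are

$$\mathcal E_\theta(g)=\mathbb E_v\,\mu_\theta\big((g-\Pi_vg)^2\big),\qquad \mathcal D_\theta(g,h)=\mu_\theta\big(g\,(I-P_\theta^k)h\big).$$

We write $\mathcal D_\theta(g)=\mathcal D_\theta(g,g)$, and $P_t,\mathcal D_t$ when $\theta=\theta_t$. We also set

$$\tau_k=1+\tau/k,\qquad f_k=1+f/k,\qquad F_k=1+F/k,$$

so that $a_n^2\tau_k\le f_k$.

**Lemma 5.** *Fix $\theta$, and write $a=a_n(\theta)$ and $s=s_\theta$.*

*(a) We have $a_1(\theta)\ge r/(1+2|\theta|)$ and $a\,\tau_k(\theta)\le Cf_k(\theta)\sqrt{1+|\theta|}$.*

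*(b) For $j\ge1$ we have $\mathcal K_\theta(j)-x_\theta\subset j(\mathcal K_\theta-x_\theta)$ and $\mu_\theta(s>j)\le Ce^{-j/2}$. If the cap has width $d$ in the unit direction $u$, then $\operatorname{Var}_{\mu_\theta}(u)\ge cd^2$.*

*(c) If $|\theta'-\theta|\le1/(4a)$ or $\theta'=2\theta$, then*

$$\tfrac13(\mathcal K_\theta-x_\theta)\subset\mathcal K_{\theta'}-x_\theta\subset2(\mathcal K_\theta-x_\theta).$$

*In particular $a_i$, $\tau$ and $f$ change by bounded factors between $\theta$ and $\theta'$.*

The next result justifies calling $\tau$ a relaxation time.

**Theorem 6.** *For all $\theta$, all $g\in L^2(\mu_\theta)$ and all $|u|\le1$,*

$$\inf_{m\in\mathbb R}\int\frac{(g-m)^2}{(1+s_\theta)^{3n+2}}\,d\mu_\theta\le C\tau_k(\theta)\,\mathcal D_\theta(g),\qquad \mathcal D_\theta(u)\le\frac{Ck\,a_n(\theta)^2}{\tau(\theta)} .$$

Taking $u$ along a diameter of the cap shows that the spectral gap of $P_\theta$ is at most $C/\tau(\theta)$. On the Euclidean ball this is of order $|\theta|^{-1/2}$, so the gap does vanish.

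**Corollary 7.** *Let $|u|\le1$, $\bar u=u-\mu_\theta(u)$ and $g\in L^2(\mu_\theta)$. Then*

$$\mu_\theta(g\bar u)^2\le Ca_n^2\tau_k\,\mathcal D_\theta(g). \tag{4}$$

*For $T\ge C$, the set $A=\mathcal K_\theta(41\log T)$ satisfies $\mu_\theta(A^c)\le T^{-20}$ and*

$$\sup_A|\bar u|\cdot\inf_m\int_A(g-m)^2d\mu_\theta\le C(\log T)^{3n+3}a_n\tau_k\,\mathcal D_\theta(g).$$

### 3.2 Tracking the distributions

Put $\bar\ell_t=\ell_t-\mu_t(\ell_t)$. Call the cost sequence *slow* if there are sets $A_t$ with $\mu_t(A_t^c)\le T^{-20}$ such that, for all $t$ and all bounded $g$,

$$\eta\sup_{A_t}|\bar\ell_t|\cdot\inf_m\int_{A_t}(g-m)^2d\mu_t\le\tfrac12\mathcal D_t(g). \tag{5}$$

By Corollary 7, for $T\ge C$ a sufficient condition is

$$\eta\,a_n(\theta_t)\,\tau_k(\theta_t)\le T^{-1/10}\quad\text{for all }t. \tag{6}$$

**Lemma 8.** *Let $T\ge2$ and $1/T\le\eta\le1$, and let the sequence be slow. There are bounded functions $h_t\ge0$ with $h_t\mu_t\le\sigma_{t-1}$ and $\mu_t(h_t)\ge1-T^{-4}$ such that*

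$$\sum_{t=1}^T\mathcal D_t(h_t)\le4\eta(\Lambda+1). \tag{7}$$

*If also $\mu_t(g\bar\ell_t)^2\le\Phi\,\mathcal D_t(g)$ for all $t$ and all bounded $g$, then $\Lambda\le4\eta T\Phi+3$.*

*Proof.* We kill the walk when $X_t\notin A_t$. Formally, set

$$g_0=1,\qquad h_t=g_{t-1}\frac{d\mu_{t-1}}{d\mu_t}\mathbf 1_{A_t},\qquad g_t=P_t^kh_t .$$

Reversibility and induction give $h_t\mu_t\le\sigma_{t-1}$ and $g_t\mu_t\le\sigma_t$. Let $p_t=\mu_t(g_t)$, which equals $\mu_t(h_t)$ for $t\ge1$, and let $V_t=\mu_t(g_t^2)$.

Since $P_t^{2k}\preceq P_t^k$, we have $V_t\le\mu_t(h_t^2)-\mathcal D_t(h_t)$. By Jensen's inequality,

$$\frac{d\mu_t}{d\mu_{t-1}}=e^{-\eta\ell_t}\mu_t(e^{\eta\ell_t})\ge e^{-\eta\bar\ell_t}\ge1-\eta\bar\ell_t .$$

Hence $V_{t-1}\ge\mu_t\big(h_t^2\,\tfrac{d\mu_t}{d\mu_{t-1}}\big)\ge\mu_t(h_t^2)-\eta\mu_t(h_t^2\bar\ell_t)$.

Let $m_t=p_t/\mu_t(A_t)\le2$ be the mean of $h_t$ on $A_t$. As $\mu_t(\bar\ell_t)=0$,

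$$\mu_t(h_t^2\bar\ell_t)=\mu_t\big((h_t-m_t)^2\bar\ell_t\big)+2m_t\,\mu_t(h_t\bar\ell_t).$$

Bound the first term by (5) on $A_t$, and by $|\bar\ell_t|\le2$ off $A_t$. This gives

$$V_t-V_{t-1}\le-\tfrac12\mathcal D_t(h_t)+2\eta m_t\,\mu_t(h_t\bar\ell_t)+8\eta T^{-20}. \tag{8}$$

The right side is at most $16$, so $V_t\le17T$. By Cauchy–Schwarz and $\mu_{t-1}\le e^2\mu_t$,

$$p_{t-1}-p_t=\mu_{t-1}(g_{t-1}\mathbf 1_{A_t^c})\le(17e^2T^{-19})^{1/2}.$$

Summing yields $1-p_t\le T^{-4}$. Consequently $|m_t-1|\le T^{-4}$ and

$$\big|\mu_t(h_t\bar\ell_t)-\mathbb E\bar\ell_t(X_t)\big|\le2T^{-4}. \tag{9}$$

Also $V_T-V_0\ge p_T^2-1\ge-2\eta T^{-3}$. Summing (8) now gives

$$\tfrac12\sum_t\mathcal D_t(h_t)\le2\eta\big(\Lambda+5T^{-3}+4T^{-19}\big),$$

which implies (7).

For the last claim, (9), Cauchy–Schwarz and (7) give

$$\Lambda\le1+\sqrt{4\eta T\Phi(\Lambda+1)}\le1+2\eta T\Phi+\tfrac12(\Lambda+1).$$

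Rearranging completes the proof. $\square$

For the rest of Section 3, assume $T\ge C$ and put

$$M_0=\frac{T\log T}{\Psi},\qquad \epsilon=\frac{\Psi\sqrt{M_0}}{T}=\frac{\log T}{\sqrt{M_0}} .$$

Lemma 5(a) gives $F(M)\le CM^2$ for $M\ge1$, so $\sqrt{T\log T}\le\Psi\le C(T\log T)^{3/4}$. It follows that $cT^{1/4}\le M_0\le\sqrt{T\log T}$ and $\epsilon\le CT^{-1/9}$. Furthermore,

$$F_k(M_0/2)\le\frac{4\Psi}{M_0},\qquad F_k(2M_0)\ge\frac{\Psi}{4M_0}. \tag{10}$$

For the first inequality, take $M$ at which the expression in (3) is at most $2\Psi$. Then $M\ge M_0/2$ and $MF_k(M)\le2\Psi$. For the second, evaluate that expression at $M=2M_0$.

**Theorem 9.** *With $\eta=M_0/(2T)$, every cost sequence has $R\le C\Psi$.*

*Proof.* We have $|\theta_t|\le M_0/2$, so $f_k(\theta_t)\le4\Psi/M_0$ by (10). Lemma 5(a) bounds the left side of (6) by $C\epsilon$, so the sequence is slow. By (4), Lemma 8 applies with $\Phi=C\Psi/M_0$ and gives $\Lambda\le C\Psi$. By (2), $W\le C\eta^{-1}\log T\le C\Psi$, and $R\le W+\Lambda$. $\square$

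### 3.3 Forcing a lag

Large learning rates are costly for any number of steps.

**Lemma 10.** *For all $\eta$ and $k$, some cost sequence has $R\ge cT\min(1,\eta)$.*

The proof is in Section 4. We now treat all learning rates.

**Theorem 11.** *For every $\eta>0$, some cost sequence has $R\ge c\Psi$.*

*Proof.* Let $\kappa\le r^2/2$ be a small positive constant, fixed at the end.

*Small rates: $\eta T\le8M_0$.* Let every cost be the same unit vector $u$. By (1), $R\ge W=-(T/M)\log\mu_0(e^{-Ms_u})$ with $M=\eta T$. This expression is nonincreasing in $M$ by Hölder's inequality. The density of $s_u$ under $\mu_0$ is at most $C$, so $\mu_0(e^{-Ms_u})\le C/M$. Evaluating at $M=8M_0$ gives $R\ge cT\log T/M_0=c\Psi$.

*Large rates: $\eta T\ge\kappa\Psi$.* Lemma 10 gives $R\ge c\kappa\Psi$.

*Intermediate rates: $8M_0<\eta T<\kappa\Psi$.* The constants below do not depend on $\kappa$.

**Step 1: choosing a cap.** Put $\lambda=\Psi/(\eta T)$. Then $\lambda>2/r^2\ge\max(2,f_k(0))$. By (10), some $\theta'$ with $|\theta'|\le2M_0$ has $f_k(\theta')\ge\lambda$. Walk along the segment from $0$ to $\theta'$ in steps of length at most $1/4$, and stop at the first point $\theta_*$ with $f_k(\theta_*)\ge\lambda$. By Lemma 5(c), $f_k\le C\lambda$ on the whole segment $[0,\theta_*]$. By Lemma 5(a),

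$$\eta\,a_n\tau_k\le C\epsilon\quad\text{on }[0,\theta_*]. \tag{11}$$

Let $a=a_n(\theta_*)$, let $u$ be the unit direction of a diameter of $\mathcal K_{\theta_*}$, and let $L=\lceil4\tau(\theta_*)/k\rceil$. Since $a^2\tau(\theta_*)/k\ge\lambda/2\ge1$, we have

$$L\ge4,\qquad L\asymp\tau_k(\theta_*)\asymp\tau(\theta_*)/k,\qquad a^2L\ge\lambda .$$

By (11), $\eta aL\le C\epsilon\le1/4$. Lemma 5(a) and $\eta T>8M_0$ give $\eta aT\ge c$. Hence $L\le C\epsilon T\le T/8$.

**Step 2: the costs.** Let $T_1=\lceil T/2\rceil$, and let $N$ be the largest multiple of $L$ with $T_1+N\le T$, so that $N\ge T/3$. With $\omega_t=\sin(2\pi(t-T_1)/L)$, set

$$\ell_t=\begin{cases}\theta_*/(\eta T_1),&t\le T_1,\\ \omega_tu,&T_1<t\le T_1+N,\\ 0,&t>T_1+N.\end{cases}$$

These vectors have norm at most one. From round $T_1$ on, $\theta_t$ stays in the ball of radius $\eta L\le1/(4a)$ about $\theta_*$. Throughout this ball, Lemma 5 and Theorem 6 give

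$$a_n\asymp a,\qquad\tau_k\asymp L,\qquad\operatorname{Var}_{\mu_\theta}(u)\ge ca^2,\qquad\mathcal D_\theta(u)\le Ca^2/L. \tag{12}$$

By (11) and (12), condition (6) holds. Let $h_t$ be the functions from Lemma 8.

**Step 3: the energy.** Put $z_t=\mu_t(u)$ and $y_t=\mu_t(h_t(u-z_t))$. The measures $h_t\mu_t$ and $(P_t^kh_t)\mu_t$ account for all but $T^{-4}$ of the laws of $X_t$ and $X_{t+1}$. Up to errors $O(T^{-4})$, therefore, $\mathbb Eu(X_t)$ equals $z_t+y_t$, and $\mathbb Eu(X_{t+1})-\mathbb Eu(X_t)$ equals $-\mathcal D_t(u,h_t)$. Thus

$$z_t-z_{t+1}=(y_{t+1}-y_t)+\mathcal D_t(u,h_t)+O(T^{-4}). \tag{13}$$

Multiply (13) by $\omega_{t+1}$ and sum over $T_1\le t<T_1+N$.

The derivative of $\theta\mapsto\mu_\theta(u)$ in the direction $u$ is $-\operatorname{Var}_{\mu_\theta}(u)$. By (12), the left side of the sum is at least $c\eta a^2\sum_t\omega_{t+1}^2=c\eta a^2N/2$.

On the right, $\omega_{T_1}=\omega_{T_1+N}=0$, so summation by parts gives

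$$\sum_t\omega_{t+1}(y_{t+1}-y_t)=\sum_t(\omega_t-\omega_{t+1})y_t\le\frac{2\pi}{L}\sum_t|y_t| .$$

By (4) and (12), $|y_t|\le Ca\sqrt{L\,\mathcal D_t(h_t)}$. By Cauchy–Schwarz and (12), $|\mathcal D_t(u,h_t)|\le Ca\sqrt{\mathcal D_t(h_t)/L}$. Altogether,

$$c\,\eta a^2N\le Ca\Big(\frac NL\sum_t\mathcal D_t(h_t)\Big)^{1/2}+CT^{-3}.$$

The left side is at least $ca\ge c/T$, so it absorbs the last term. Squaring,

$$\sum_t\mathcal D_t(h_t)\ge c\,\eta^2a^2LN\ge c\,\eta^2\lambda T=c\,\eta\Psi .$$

Now (7) gives $\Lambda\ge c_1\Psi-1$ for a constant $c_1$ independent of $\kappa$. By (2), $R\ge c_1\Psi-1-\kappa\Psi/2$. Choosing $\kappa=\min(c_1,r^2/2)$ completes the proof. $\square$

## 4 Proofs of the Building Blocks

**Proof of Lemma 5.** (a) Since $s\le2|\theta|$ on $\mathcal K$,

$$x_\theta+\frac{\mathcal K-x_\theta}{1+2|\theta|}\subset\mathcal K_\theta. \tag{14}$$

This bounds $a_1$. From $f\le a^4/a_1^2$ we get $a\tau=f/a\le f^{3/4}a_1^{-1/2}\le(1+f)a_1^{-1/2}$, and the second claim follows.

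(b) If $s(x)\le j$, then $x_\theta+(x-x_\theta)/j$ lies in the cap. This is the inclusion, and it gives $\operatorname{vol}\mathcal K_\theta(j)\le j^n\operatorname{vol}\mathcal K_\theta$. Writing $e^{-s}=\int_s^\infty e^{-z}dz$, we obtain $\int_{\mathcal K}e^{-s}\asymp\operatorname{vol}\mathcal K_\theta$ and the tail bound.

In particular, $\mu_\theta$ dominates $c$ times the uniform law on the cap. Shrink the cap by the factor $1/4$ about a point where $u$ is smallest, and again about a point where $u$ is largest. The two copies have $\mu_\theta$-measure at least $c$, and values of $u$ on them differ by at least $d/2$. The variance bound follows.

(c) For $\theta'=2\theta$, use convexity as in (b). Otherwise translate $x_\theta$ to the origin. By (b), $|x|\le2a\max(1,s(x))$ on $\mathcal K$, so

$$|\langle\theta',x\rangle-s(x)|\le\tfrac12\max(1,s(x)).$$

Hence $\min_{\mathcal K}\theta'\in[-\frac12,0]$. If $x\in\mathcal K_{\theta'}$, then $\langle\theta',x\rangle\le1$, which forces $s(x)\le2$ and so $x\in2\mathcal K_\theta$. If $x\in\mathcal K_\theta$, then $\langle\theta',x/3\rangle\le\frac12$, so $x/3\in\mathcal K_{\theta'}$. $\square$

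We will use the following form of Bogovskii's theorem.

**Theorem 12** (see [4, Sections 2 and 3]). *Let $\Omega\subset\mathbb R^n$ be an open convex set of diameter $d$ that contains a unit ball. Every $g\in L^2(\Omega)$ with mean zero equals $\operatorname{div}U$ for some $U\in H_0^1(\Omega;\mathbb R^n)$ with $\|\nabla U\|_2\le C_nd^{\,n+1}\|g\|_2$.*

**Proof of Theorem 6.** Let $b_1\le\dots\le b_n$ be the semi-axes of the John ellipsoid of the cap, with $b_3=b_2$ if $n=2$. Then $b_i\le a_i\le nb_i$. Align the coordinate axes with this ellipsoid, put $B=\operatorname{diag}(b_1,\dots,b_n)$, and work in the coordinates $y=B^{-1}(x-x_\theta)$. For $j\ge1$, the set $\mathcal K_\theta(j)$ now contains a unit ball and has diameter at most $2nj$.

*The law of the direction.* In these coordinates the line has direction $w=B^{-1}G/|B^{-1}G|$, with $G$ standard Gaussian. By symmetry, $S=\mathbb E\,ww^{\mathsf T}$ is diagonal. Apply $1/Q=\int_0^\infty ze^{-z^2Q/2}dz$ to $Q=|B^{-1}G|^2$ to get

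$$S_{ii}=\int_0^\infty\frac{z}{b_i^2+z^2}\prod_{l=1}^n\Big(1+\frac{z^2}{b_l^2}\Big)^{-1/2}dz .$$

Thus $S_{ii}\ge S_{nn}$ and $b_i^2S_{ii}\le b_n^2S_{nn}$. Moreover,

$$b_n^2S_{nn}\asymp\int_0^\infty z\min(1,b_n/z)^2\prod_{l=1}^n\min(1,b_l/z)\,dz .$$

The range $z\le b_2$ contributes between $b_1b_2/2$ and $b_1b_2$. The range $b_2\le z\le b_3$ contributes $b_1b_2\log(b_3/b_2)$. For $z\ge b_3$ the integrand is at most $b_1b_2b_3/z^2$, so this range contributes at most $b_1b_2$. Therefore $S_{nn}\asymp1/\tau$.

*Linear functions.* Up to an additive constant, $u$ is the function $\langle Bu,y\rangle$. Subtracting $\langle Bu,w\rangle\langle w,y\rangle$ makes it constant along $w$. Since $\Pi_w$ is the orthogonal projection onto such functions,

$$\mathcal E_\theta(u)\le\mathbb E\langle Bu,w\rangle^2\,\mu_\theta(|y|^2)\le Cb_n^2S_{nn}\le Ca_n^2/\tau .$$

Here $\mu_\theta(|y|^2)\le C$ by Lemma 5(b). As $\mathcal D_\theta\le k\mathcal E_\theta$, the second inequality of the theorem follows.

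*One level set.* This step adapts the duality argument of [8]. For an integer $j\ge1$, let $m_j$ be the Lebesgue mean of $g$ on $\mathcal K_\theta(j)$, and let $\|\cdot\|_{(j)}$ be the Lebesgue $L^2$ norm on that set. Solve $\operatorname{div}U=g-m_j$ there by Theorem 12. The definition of $S$ gives $\operatorname{div}U=\mathbb E_w\,\partial_w\langle S^{-1}w,U\rangle$. Since $U\in H_0^1$, the function $\partial_w\langle S^{-1}w,U\rangle$ is orthogonal to every function that is constant along $w$. Hence

$$\begin{aligned}\|g-m_j\|_{(j)}^2&=\mathbb E_w\int_{\mathcal K_\theta(j)}(g-\Pi_wg)\,\partial_w\langle S^{-1}w,U\rangle\,dy\\&\le\big(\mathbb E_w\|g-\Pi_wg\|_{(j)}^2\big)^{1/2}\big(\mathbb E|S^{-1}w|^2\big)^{1/2}\|\nabla U\|_{(j)} .\end{aligned}$$

As $\mathbb E|S^{-1}w|^2=\operatorname{tr}S^{-1}\le C\tau$, we conclude that

$$\|g-m_j\|_{(j)}^2\le Cj^{2n+2}\tau\,\mathbb E_w\|g-\Pi_wg\|_{(j)}^2 .$$

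*Summing over levels.* We have $(m_1-m_j)^2\operatorname{vol}\mathcal K_\theta\le\|g-m_j\|_{(j)}^2$. Therefore

$$\|g-m_1\|_{(j)}^2\le(1+j^n)\|g-m_j\|_{(j)}^2\le Cj^{3n+2}\tau\,\mathbb E_w\|g-\Pi_wg\|_{(j)}^2 .$$

Multiply by $e^{-j}j^{-3n-2}$ and sum over $j\ge1$. A point with $s_\theta=s$ receives weight at least $e^{-1-s}(1+s)^{-3n-2}$ on the left, and at most $C\tau e^{-s}$ on the right. If $\mathcal N(g)^2$ denotes the infimum in the theorem, this proves $\mathcal N(g)^2\le C\tau\,\mathcal E_\theta(g)$.

*From one step to $k$.* The functional $\mathcal N$ is a seminorm bounded by the $L^2(\mu_\theta)$ norm. Write $g=g'+g''$, where $g'$ is the spectral component of $g$ for $P_\theta$ in $[1-1/k,1]$. For $\zeta\in[0,1]$ we have $1-\zeta^k\ge\frac12\min(1,k(1-\zeta))$. Hence $\mathcal E_\theta(g')\le2\mathcal D_\theta(g)/k$ and $\mu_\theta((g'')^2)\le2\mathcal D_\theta(g)$. The triangle inequality for $\mathcal N$ completes the proof. $\square$

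**Proof of Corollary 7.** Lemma 5(b) gives $|\bar u|\le Ca_n(1+s_\theta)$, and hence $\mu_\theta\big(\bar u^2(1+s_\theta)^{3n+2}\big)\le Ca_n^2$. Since $\mu_\theta(g\bar u)=\mu_\theta((g-m)\bar u)$ for every $m$, Cauchy–Schwarz and Theorem 6 give (4). The other claims follow from the tail bound, from $1+s_\theta\le C\log T$ on $A$, and from Theorem 6. $\square$

**Proof of Lemma 10.** Fix a unit vector $u$. On odd rounds Nature plays $\pm u$, and on even rounds it cancels the previous cost. Consider an odd round $t$. Put $\sigma=\sigma_{t-1}$ and $\mu_\pm=\mu_{\pm\eta u}$, and let $\Sigma^\pm$ be the value of $\Sigma_t$ under each sign.

The last $k-1$ steps of the round do not increase divergence from $\mu_\pm$. For the first step, convexity and the chain rule give

$$\Sigma^\pm\ge\mathbb E_\gamma D(\sigma^\gamma\|\mu_\pm^\gamma).$$

Here $\gamma$ is the chord through $X\sim\sigma$ in a uniform direction, and superscripts denote conditional laws on it.

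For any laws $\nu,p,q$, Jensen's inequality gives $D(\nu\|p)+D(\nu\|q)\ge-2\log\int\sqrt{dp\,dq}$. If $u$ has oscillation $d_\gamma$ on the chord, it follows that

$$\Sigma^++\Sigma^-\ge2\,\mathbb E_\gamma\log\frac{\sinh(\eta d_\gamma/2)}{\eta d_\gamma/2}.$$

From any point of $\mathcal K$, the random line meets $B(0,r/2)$ with probability at least some constant $c_2$, and then the chord has length at least $r$. For a small constant $c_3$, the direction $v$ satisfies $|\langle u,v\rangle|<c_3$ with probability at most $c_2/2$. So $d_\gamma\ge c_3r$ with probability at least $c_2/2$.

Since $\log(\sinh z/z)\ge c\min(z,z^2)$, one of the two signs has $\Sigma^\pm\ge c\min(\eta,\eta^2)$. Nature chooses this sign. The choice depends only on the law $\sigma$, so the sequence is oblivious. Now apply (1). $\square$

**Proof of Lemma 1.** The data processing inequality gives $\Sigma_t\ge0$. Let $Z_t=\mu_0(e^{-\theta_t})$, so that $-\eta^{-1}\log Z_T=W+\min_x\sum_t\ell_t(x)$. Then

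$$D(\sigma_{t-1}\|\mu_t)-D(\sigma_{t-1}\|\mu_{t-1})=\eta\,\mathbb E\ell_t(X_t)+\log(Z_t/Z_{t-1}).$$

All densities involved are bounded, so every term is finite. Summing over $t$ and using $\sigma_0=\mu_0$ gives (1).

By Jensen's inequality and Hoeffding's lemma, $\log(Z_{t-1}/Z_t)=\log\mu_t(e^{\eta\ell_t})$ lies between $\eta\mu_t(\ell_t)$ and $\eta\mu_t(\ell_t)+\eta^2/2$. Summing gives the bounds on $R$ in (2). Finally, (14) gives $1\ge\mu_0(e^{-s_{\theta_T}})\ge e^{-1}(1+2\eta T)^{-n}$, which bounds $W$. $\square$

## A Caps of particular bodies

**Proof of Corollary 3.** Here constants may depend on $\mathcal K$.

*Number of steps.* Let $M_1=\sqrt{T\log T}$. If $F(M_1)=O(k)$, take $M=M_1$ in (3). Conversely, suppose $\Psi\le\alpha M_1$ for a constant $\alpha$. Then $M_0\ge M_1/\alpha$, and (10) gives $F_k(M_1/(2\alpha))\le4\alpha^2$. Lemma 5(c) gives $F(2M)\le CF(M)$, so $F(M_1)=O(k)$.

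In what follows, $M=|\theta|$ is large. We use $a_1\ge c/M$ throughout.

*Strongly convex bodies.* We have $a_n\le CM^{-1/2}$, so $f\le a_n^4/a_1^2\le C$.

*General bodies and polytopes.* Since $c/M\le a_1\le a_2$ and $a_n\le1$, the friction is at most a constant times

$$M\quad(n=2),\qquad M^2/\log M\quad(n=3),\qquad M^2\quad(n\ge4).$$

For $n=3$ we used that $a_3^4/(a_2\log(ea_3/a_2))$ increases in $a_3$ and decreases in $a_2$ when $a_2\le a_3$.

Let $\mathcal K$ be a polytope, and let the unit vector $v$ be minimized exactly on an edge $E$. Then $\operatorname{dist}(x,E)\le Cs_v(x)$ at the vertices, and hence on all of $\mathcal K$ by convexity. The cap at $Mv$ therefore contains $E$ and lies within $C/M$ of it. So $a_n\asymp1$ and $a_1\asymp\dots\asymp a_{n-1}\asymp1/M$, and the three bounds are attained. Substituting in (3) gives the last row of the table.

*The $\ell_p$ balls.* Scaling the ball into $B(0,1)$ affects only constants. The modulus of convexity of $\ell_p$ has power type $\max(2,p)$ [6]. Every point of the cap, and so every midpoint of two of its points, has $\ell_p$ norm at least $1-C/M$. Hence $a_n\le CM^{-1/\max(2,p)}$, and for $p\le2$ the friction is bounded.

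For $p>2$ the boundary is $C^2$, so a Euclidean ball of fixed radius touches it from inside at each point. This gives $a_2\ge cM^{-1/2}$. Thus $f\le CM^\beta$, where

$$\beta=1-3/p\quad(n=2),\qquad\beta=3/2-4/p\quad(n\ge3).$$

For a matching cap, take $\theta$ proportional to $-(1,\dots,1,0)$. Then $a_1\le1/M$. The cap contains the points $(1-c/M)x_\theta\pm c'M^{-1/p}e_n$ for suitable constants, so $a_n\ge c'M^{-1/p}$. For $n\ge3$, its projection on the first $n-1$ coordinates is a cap of the $(n-1)$-dimensional $\ell_p$ ball at a point where all principal curvatures are positive. That projection has diameter at most $CM^{-1/2}$, so $a_2\le a_{n-1}\le CM^{-1/2}$. In every dimension, then, $f\ge cM^\beta/\log M$.

The friction is therefore bounded exactly when $\beta\le0$, that is, when $p\le p_n$. Otherwise (3) is $\tilde\Theta(T^{(1+\beta)/(2+\beta)})$, which gives the exponents in the table. $\square$

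## B Dependence on the dimension

In this appendix all constants are absolute. We use the theorem of Lovász and Vempala [9] (see also [8, Theorem 1.1]): for the uniform law on a convex body of diameter $d$ and inradius $r'$, Hit-and-Run has spectral gap at least $c\,(r'/(nd))^2$.

**Lemma 13.** *If $\mathcal K$ is $\rho$-strongly convex, then for all $\theta$ and all $g\in L^2(\mu_\theta)$,*

$$\operatorname{Var}_{\mu_\theta}(g)\le C_1n^3\rho\,r^{-2}(1+|\theta|)\,\mathcal E_\theta(g).$$

*Proof.* For $\theta=0$ this follows from the quoted theorem. Otherwise, let $(X,J)$ have density proportional to $e^{-j}$ on $\{j\ge1,\ x\in\mathcal K_\theta(j)\}$. The density of $X$ is proportional to $e^{-\max(1,s_\theta)}$, so its law is within a factor $e$ of $\mu_\theta$. We first show that

$$\operatorname{Var}g(X)\le(n+1)\,\mathbb E\operatorname{Var}(g(X)\mid J), \tag{15}$$

using the slice sampling argument of [13].

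The function $\psi(j)=(\operatorname{vol}\mathcal K_\theta(j))^{1/n}$ is nondecreasing, and it is concave by the Brunn–Minkowski inequality. Consider the reversible chain $X\to J\to X'$. It satisfies

$$J=\max(1,s_\theta(X))+\xi,\qquad\psi(s_\theta(X'))=U^{1/n}\psi(J),$$

where $\xi$ is standard exponential and $U$ is uniform on $[0,1]$. So $Y=\psi(s_\theta(X))$ is itself a reversible chain. Couple two copies with the same $\xi$ and $U$. By concavity, the expected distance between them contracts by the factor $\mathbb EU^{1/n}=n/(n+1)$. The chain $Y$ therefore has gap at least $1/(n+1)$ [14, Proposition 30]. The transition operator of $X$ is self-adjoint and its range consists of functions of $Y$, so it obeys the same bound. This proves (15).

Given $J=j$, the point $X$ is uniform on $\mathcal K_\theta(j)$. This set has squared diameter at most $\min(4,8\rho j/|\theta|)$ and inradius at least $r\min(1,j/(2|\theta|))$. For $j\ge1$, the squared ratio of diameter to inradius is at most $32\rho r^{-2}(1+|\theta|)$. Since $\Pi_vg$ is constant along $v$, the quoted theorem gives

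$$\operatorname{Var}(g(X)\mid J)\le Cn^2\rho\,r^{-2}(1+|\theta|)\,\mathbb E_v\mathbb E\big[(g-\Pi_vg)^2(X)\mid J\big].$$

Average over $J$, apply (15), and compare the law of $X$ with $\mu_\theta$ on both sides. $\square$

**Proof of Theorem 4.** Take $\eta=c_0r/(\rho n^{3/2}\sqrt T)$, where $c_0\le1$ and $8C_1c_0^2\le1$. If $\eta<1/T$, the claim follows from $R\le2T$. Otherwise $1+|\theta_t|\le2\eta T$, and Lemma 13 gives (5) with $A_t=\mathcal K$.

For every exponential density on a convex body, $\mu_\theta(s_\theta)\le n$ [7]. By strong convexity, for $|u|\le1$,

$$\operatorname{Var}_{\mu_\theta}(u)\le\min\Big(1,\frac{2\rho n}{|\theta|}\Big)\le\frac{4\rho n}{1+|\theta|}.$$

This decay cancels the growth in Lemma 13. By Cauchy–Schwarz, Lemma 8 therefore applies with $\Phi=4C_1n^4\rho^2/r^2$. Together with (2), it gives

$$R\le\frac{1+n\log(1+2T)}{\eta}+4\eta T\Phi+3\le C_0\,n^{5/2}\,\frac{\rho}{r}\,\sqrt T\log T .\qquad\square$$
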